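# Which Step Sizes Prevent Catastrophic Overfitting? Exact Answers in a Pooled Convolutional Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-step adversarial training can lose all of its robustness abruptly, which is known as catastrophic overfitting. Huang et al. observed that instances with large input gradient norm cause it, and proposed a step size inversely proportional to that norm. We determine which step-size rules prevent the collapse in a model whose inner maximization is not concave. The model adds a pooled convolutional branch with fixed odd periodic features to a backbone that is affine near each training image. The images carry label-independent grain, and we study gradient flow at infinite resolution.

With weight decay, the inverse law is the exact worst-case stability boundary for sign attacks that restart at every visit, even if their steps are randomized pixel by pixel. When weight decay is small and the branch consists of sinusoids of single pixels, a step distribution is safe exactly when its sine transform is nonnegative. Once the branch may combine pixels, every fixed step distribution with mean between zero and the budget, zero excluded, collapses on some problem. Finally, we give a single-gradient method that stores one bit per pixel. With these bits in equilibrium, it is locally stable for every branch and every positive weight decay, at attack strength arbitrarily close to optimal.

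## 1 Introduction

Adversarial training (AT) [3] solves

$$\min_{\theta}\ \frac1n\sum_{i=1}^n\ \max_{\|\delta\|_\infty\le\varepsilon}\ \ell(x_i+\delta,y_i;\theta). \tag{1}$$

Fast AT replaces the maximization by one signed gradient step. This saves most of the cost but invites catastrophic overfitting [4]: accuracy against the training attack rises, while accuracy against stronger attacks falls to zero.

The cheapest remedies change only the step size. Huang et al. [1] found that the collapse depends on the instance. Their method, ATAS, gives an instance with gradient norm $G$ the step $\gamma/(c+G)$. Others randomize the starting point [4] or the step length [13]. The analysis in [1] assumes a loss that is concave in the input, which excludes the distorted landscapes that ATAS was designed to prevent. It therefore leaves three questions open. Why should the step scale as $1/G$? Could a better distribution of steps remove the problem? Is it necessary to remember anything between epochs?

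We answer these questions in the model of Assumption 3.1. It has a locally affine backbone, which may be trained jointly, and a nonlinear branch that sees only grain. The robust optimum switches the branch off. A single-step attack can make the branch useful, because the attack writes the label into the grain.

For the gradient flow of this model, the contributions are as follows.

1) **The inverse law is exact.** For cold-start rules, which restart at every visit, the branch vanishes from every initialization if the average product of gradient norm and step size stays below an explicit multiple of the weight decay. The multiple cannot be increased, for any distribution of nonnegative per-pixel steps (Theorem 4.1).

2) **A classification for pixelwise sinusoidal branches.** A step distribution is safe for all such branches and all positive weight decays if and only if $\mathbb E\sin(\xi a)\ge0$ for all $\xi>0$, where $a$ is the step. Otherwise, for small weight decay and generic small initialization, a long robust phase ends in permanent collapse (Theorem 4.2).

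3) **An impossibility for patches.** Every fixed cold-start rule with mean step in $(0,\varepsilon]$ collapses on some problem when weight decay is small. This holds whether steps are randomized per pixel, per image, or both (Theorem 4.3).

4) **One stored bit per pixel avoids the impossibility.** Our method, Erase-and-Probe, is locally stable for every branch once the stored bits are in equilibrium (Theorem 4.4).

We prove nothing about general deep networks or finite learning rates.

## 2 Background and Related Work

### 2.1 Adversarial Examples

FGSM [2] moves the input by $\alpha\,\mathrm{sgn}(\nabla_x\ell)$, and PGD [3] repeats this step with projection. Kurakin et al. [9] noticed that a model can read the label from an FGSM perturbation, and called this label leaking. The dynamics of AT have been analyzed for structured data [15] and for high-dimensional single-index models with an exactly solved inner problem [16].

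### 2.2 Fast Adversarial Training

FGSM-RS [4] starts from a uniform point of the ball and projects after its step. FreeAT [8] uses one backward pass for both the perturbation and the weights. ATTA [7] starts from the perturbation of the previous epoch, as does the final form of ATAS.

Catastrophic overfitting has been linked to gradient misalignment, even in a single filter [5], and to distorted loss surfaces [6]. Other accounts point to small gradient entries [11], discriminative non-robust features [12], channels that decode the model's own perturbations [10], and weight drift [14]. The closest works are ATAS [1] and SORA [13]. SORA draws per-pixel steps uniformly and chooses their range from a quadratic model of the loss. We know of no earlier necessary and sufficient condition on step-size rules for the stability of training.

Several of our tools are borrowed. The upper bound in Theorem 4.1 resembles the contraction condition of performative prediction [17]. The collapse proof uses a Chetaev function [18]. That random sampling can remove aliasing goes back to Shapiro and Silverman [19]. A gradient at a uniform point of a segment is a standard unbiased estimate of a finite difference [20].

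## 3 Motivation

Before the collapse, trained networks are nearly linear inside the perturbation ball. During it, a few filters take over [5, 10]. The following model separates these two parts.

**Model.** An image is a field of disjoint patches $x(\omega)\in\mathbb R^k$. The positions $\omega$ form a probability space, which represents infinite resolution. The symbol $\mathbb E$ averages over positions and over the per-pixel randomness of the attack. Labels are $\pm1$, the loss is $\log(1+e^{-yf(x)})$, and

$$f(x)=F(x)+\mathbb E\,g_\theta(x(\omega)),\qquad g_\theta=\langle\theta,\varphi\rangle,\qquad \varphi(x)=\Phi(Wx).$$

We call $F$ the backbone and the second term the branch.

**Assumption 3.1.**

1. *Branch.* The matrix $W\in\mathbb R^{q\times k}$ has full row rank. The map $\Phi:\mathbb R^q\to\mathbb R^N$ is $C^2$, odd, and $2\pi$-periodic in each argument. It is scaled so that $\sum_{j=1}^k\sup|\partial_jg_\theta|^2\le\|\theta\|^2$.
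2. *Backbone.* For $\|\delta\|_\infty\le3\varepsilon$ we have $F(x_i+\delta)=F(x_i)+\mathbb E\langle b_i,\delta\rangle$ and $|F(x_i+\delta)|\le B$. The norm $\|b_i\|=(\mathbb E\|b_i(\omega)\|^2)^{1/2}$ is finite. Given the other coordinates of $b_i$, coordinate $j$ has a $K$-Lipschitz density $\rho_{ij}$. We write $\kappa_i/2$ for the supremum of these densities.
3. *Grain.* The phase $Wx_i(\omega)\bmod2\pi$ is uniform and independent of $b_i(\omega)$.

The backbone may change over time in any way that preserves these conditions. For an example of condition 3, take any image $u$ and set $x(\omega_0,\zeta)=u(\omega_0)+W^+\zeta$, with $\zeta$ uniform on $[-\pi,\pi)^q$. The condition then holds for any backbone that begins by averaging over $\zeta$.

**Cold-Start Rules.** Such a rule draws a start $\eta$ with i.i.d. symmetric entries in $[-\varepsilon,\varepsilon]$, possibly zero, and trains on

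$$x_i'=x_i+\eta-y_i\,a\odot s,\qquad s=\mathrm{sgn}\big(b_i+\nabla g_\theta(x_i+\eta)\big).$$

The steps $a_j$ are i.i.d. with a law $\mu_i$ on $[-2\varepsilon,2\varepsilon]$. They are independent of the pair formed by $b_i$ and the phase $z=W(x_i+\eta)\bmod 2\pi$.

For FGSM, $\mu_i$ is a point mass. For FGSM-RS, the projected step is $\min(\alpha,\varepsilon+y_is_j\eta_j)$. Since $\eta$ is independent of $(z,b_i)$, this is a cold-start rule with the law of $\min(\alpha,U)$, where $U$ is uniform on $[0,2\varepsilon]$.

**Training Dynamics.** As in practice, the attack is not differentiated. With weight decay $\lambda\ge0$, gradient flow is

$$\dot\theta=-\lambda\theta+\frac1n\sum_{i=1}^nm_iV_i,\qquad m_i=\frac1{1+e^{y_if(x_i')}},\qquad V_i=y_i\,\mathbb E\,\varphi(x_i'). \tag{2}$$

Our results hold for every absolutely continuous solution of (2). The *robust margin* of instance $i$ is $\inf_{\|\delta\|_\infty\le\varepsilon}y_if(x_i+\delta)$.

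**Lemma 3.1.** *Under Assumption 3.1, the branch contributes zero on clean images, and $\theta=0$ maximizes every robust margin. For a cold-start rule,*

$$V_i=\mathbb E\,\Phi\big(z-W(a\odot s)\big), \tag{3}$$

*whatever the label is.*

The number $\langle\theta,V_i\rangle$ is the margin that the branch adds on the training example. When it is positive, the branch profits from the attack under either label, and (2) rewards this.

**Metrics of Input Gradient Norm.** Put $G_i=m_i\|b_i\|$. At $\theta=0$ this is the norm of $\nabla_x\ell$ at the training example. Let $\chi$ be an upper bound on $\kappa_i/\|b_i\|$ over instances and times. It measures how heavily the backbone's gradient entries concentrate, in particular near zero, where the branch can overturn their signs. The proofs involve the product $m_i\kappa_i\le\chi G_i$. This product is proportional to $G_i$ when all $b_i$ have the same law.

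## 4 Algorithms

Assumption 3.1 is in force throughout this section. Proofs are in Appendix A.

**Theoretical Analysis of Adaptive Steps.** Let $\alpha_i=\int|a|\,d\mu_i$. The laws may depend on the instance and on time.

**Theorem 4.1 (The inverse law is the stability boundary).**

*(a) For every cold-start rule and every initialization,*

$$\|\theta(t)\|\le\|\theta(0)\|\exp\int_0^t\Big(\frac\chi n\sum_{i=1}^nG_i\alpha_i-\lambda\Big)dt'.$$

*In particular, if $\alpha_i\le\gamma/(c+G_i)$ with $c\ge0$ and $\gamma<\lambda/\chi$, then $\theta$ converges exponentially to the robust optimum $0$.*

*(b) Let $G,\chi>0$ and $\lambda\ge0$. Let $\mu$ be any law on $[0,2\varepsilon]$ with mean $\alpha>\lambda/(\chi G)$. There is a one-instance problem, with $\kappa_1/\|b_1\|=\chi$ and gradient norm $G$ at $\theta=0$, on which $\theta=0$ is repelling for the cold-start rule $\mu$. The growth rate can be made arbitrarily close to $\chi G\alpha-\lambda$.*

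ATAS estimates the gradient norm at the start of the step and averages it over epochs. If the estimate is at least $G_i/r$, part (a) applies when $r\gamma<\lambda/\chi$. Part (a) also covers the stored initialization of ATAS, provided that the grain is redrawn at each visit (Appendix A.2).

**Comparison with the Non-adaptive Version.** By part (b), a constant step $\alpha$ is unstable on some problem with gradient norm $G$ as soon as $G>\lambda/(\chi\alpha)$. By part (a), one value of $\gamma$ works for all gradient norms. The supremum of the safe mean steps at gradient norm $G$ is therefore $\min\{2\varepsilon,\lambda/(\chi G)\}$.

**Random Steps on Pixelwise Branches.** The guarantee above disappears as $\lambda\to0$. We next ask whether the shape of the step distribution can replace weight decay. Define

$$S_\mu(\xi)=\int\sin(\xi a)\,d\mu(a).$$

A *pixelwise sinusoidal branch* has $k=q=1$ and features $\varphi_\nu(x)=r_\nu\sin(\xi_\nu x)$. Here $r_\nu>0$, and the $\xi_\nu$ are distinct positive integer multiples of $W>0$.

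**Theorem 4.2 (Sine-transform dichotomy).** *Consider a pixelwise sinusoidal branch, and a cold-start rule with one fixed law $\mu$ for all instances.*

*(a) If $S_\mu(\xi_\nu)\ge0$ for all $\nu$ and $\lambda>0$, then $\theta(t)\to0$ from every initialization.*

*(b) Suppose that some $S_\mu(\xi_\nu)$ is negative, that none is zero, and that $\rho_{i1}(0)\ge\rho_0>0$ for all instances and times. Then there are $\lambda_0,c,C>0$ and $\alpha'\in(0,\varepsilon]$ with the following property. Let $0\le\lambda\le\lambda_0$ and $\theta(0)=\iota v$. Here $v$ is a unit vector with a nonzero coordinate at a frequency where $S_\mu<0$, and $\iota>0$ is sufficiently small depending on $v$. Then:*

1. *Until time $c\log(1/\iota)$, every robust margin is within $C\sqrt\iota$ of its maximum over $\theta$.*
2. *From a time $T_c\le C\log(1/\iota)$ onwards, every instance is misclassified under FGSM with step $\alpha'$. Robust accuracy is thus zero.*
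3. *If $\|\theta(t)\|\ge r$ with $r\in[\sqrt\iota,1]$, then $T_c\le t+C\log(2/r)$.*
4. *The error rate $\mathrm{err}(t)$ under the training attack satisfies $\limsup_{T\to\infty}\frac1T\int_0^T\mathrm{err}(t)\,dt\le C\sqrt\lambda$.*

The robust phase can be arbitrarily long, but by statement 3 the visible part of the collapse takes bounded time. Clean predictions are those of the backbone throughout.

The cause is aliasing. If $\pi<\xi\alpha<2\pi$, a step of length $\alpha$ down a sinusoid lands at the same phase as a shorter step up it.

Call $\mu$ *alias-free* if $S_\mu\ge0$ on $(0,\infty)$. Applying part (b) to a single frequency shows that these are exactly the laws that are safe for all pixelwise sinusoidal branches and all $\lambda>0$.

**Lemma 4.1.** *Every law with a nonincreasing density on $[0,\infty)$ is alias-free. The laws of FGSM with $\alpha>0$ and of FGSM-RS with $0<\alpha<2\varepsilon$ are not. An alias-free law on $[0,A]$ has mean at most $A/2$, and the uniform law attains this bound.*

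**Random Steps on Patches.** A filter can add up many pixels, and the randomness of their steps then averages out. Randomness shared by the whole image does not help either, because the loss puts most of its weight on the strongest draws.

**Theorem 4.3 (No fixed cold-start rule is safe).** *Let $\mu$ have mean in $(0,\varepsilon]$. More generally, let $\mu$ be redrawn at each visit from a fixed distribution over laws whose means lie in $[0,\varepsilon]$ and are not almost surely zero, with (2) averaged over the draw. There are $\lambda_0>0$ and a problem with one instance, one feature and a fixed backbone, whose robust margin at $\theta=0$ is $1$, such that the following holds. For every $0\le\lambda\le\lambda_0$ and every $\theta(0)\ne0$, the robust margin is negative at all sufficiently large times.*

**Erase-and-Probe.** Theorems 4.2 and 4.3 expose two separate faults. The derivative at one point can misrepresent a pixel's whole interval. The other pixels also move between the point where the gradient is read and the point where the model is trained. Algorithm 1 repairs the first fault by probing at a uniform point of the interval. It repairs the second by reading and training on the same distribution. It stores a perturbation as in [7] and shares its backward pass as in [8].

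> **Algorithm 1: Erase-and-Probe**
>
> **Input:** training set, budget $\varepsilon$, erasure rate $p\in(0,1/2)$.
>
> Store an arbitrary sign $c_{ij}$ for each pixel $j$ of each instance $i$. At every visit to instance $i$:
>
> 1. Erase each pixel independently with probability $p$.
> 2. Draw $\delta_j$ uniformly from $[-\varepsilon,\varepsilon]$ on erased pixels. Set $\delta_j=\varepsilon c_{ij}$ on the others.
> 3. Run one forward and one backward pass at $x_i+\delta$, and update the weights.
> 4. On erased pixels only, set $c_{ij}\leftarrow\mathrm{sgn}(\partial\ell/\partial x_j)$.

A sign is refreshed every $1/p$ visits on average, while the gradient flow corresponds to a vanishing learning rate. We therefore analyze (2) with the signs of each patch drawn from any stationary law of their Markov chain at the current parameters.

**Theorem 4.4 (Stability for every branch).** *Consider Erase-and-Probe with stationary signs. At $\theta=0$, it lowers each margin by the fraction $1-p$ of the largest possible amount. Moreover,*

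$$V_i=-H_i\theta+O(\|\theta\|^2)\quad\text{with}\quad H_i\succeq0,$$

*uniformly over instances and times. Consequently:*

*(a) For every $\lambda>0$, the robust optimum $\theta=0$ is locally exponentially stable.*

*(b) Suppose that $\rho_{ij}(0)\ge\rho_0>0$ always holds for $j$ in a set $J$. Suppose also that no $\theta\ne0$ makes $g_\theta$ $2\varepsilon$-periodic in every coordinate of $J$. Then local exponential stability holds for all $\lambda\ge0$, with a basin and a rate that do not depend on $\lambda$.*

Part (b) applies to the problems constructed for Theorem 4.3.

## 5 Comparison with Reported Experiments

We ran no experiments, so the comparisons below are qualitative.

**Gradient Norm and Step Size.** Figure 2 of [1] shows that FGSM-RS collapses more readily with larger steps and on subsets with larger gradient norm. The mean projected step of FGSM-RS is $\alpha-\alpha^2/(4\varepsilon)$. Theorem 4.1 gives the worst-case growth rate $\chi G(\alpha-\alpha^2/(4\varepsilon))-\lambda$, which increases in both variables for $\alpha\le2\varepsilon$.

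**Loss Landscape.** After the collapse, the loss peaks inside the ball [1, 6], and FGSM with a shorter step succeeds [13]. This agrees with statements 2 and 4 of Theorem 4.2(b).

**Random Labels.** He et al. [10] found that a collapsed network tends to predict whichever label was used to generate the attack. Equation (3) has the same independence of the label.

**Uniform Steps.** The per-pixel uniform law used by SORA [13] is alias-free. Theorem 4.3 shows that this randomization alone, with a fixed range, gives no guarantee for patches.

## 6 Conclusion

In a pooled convolutional model with a locally affine backbone and label-independent grain, the step size proposed by Huang et al. has exactly the right dependence on the gradient norm. Randomized steps can replace weight decay for pixelwise sinusoids, precisely when their sine transform is nonnegative. For general patches no fixed cold-start rule can do so, but one stored bit per pixel restores local stability. It remains open to prove a global guarantee for Erase-and-Probe, to allow trained filters, and to analyze the stored initialization of ATAS with fixed grain.

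## Appendix A. Proofs of Sections 3 and 4

We write $g=g_\theta$ and drop the index $i$ when one instance is under discussion. Constants $c,C>0$ may change between lines. They do not depend on time, on $\lambda$ or on the initialization, unless stated otherwise.

An odd periodic function has mean zero. Hence, for a uniform phase $z$,

$$\mathbb E\,\Phi(z+Wu)=0\qquad\text{whenever $u$ is independent of $z$.} \tag{4}$$

If a scalar $b$ has a $K$-Lipschitz density $\rho$, then $\rho\le\sqrt K$. Define

$$\Psi(u)=\mathbb E[\mathrm{sgn}(b+u)-\mathrm{sgn}\,b]=2\int_{-u}^0\rho .$$

This function is nondecreasing, and

$$|\Psi(u)|\le C\min(|u|,1),\qquad|\Psi(u)-2\rho(0)u|\le Ku^2. \tag{5}$$

If $\rho(0)\ge\rho_0$, then (5) near zero and monotonicity elsewhere give

$$u\Psi(u)\ge c\min(u^2,|u|). \tag{6}$$

### A.1 Proof of Lemma 3.1

The first claim is (4) with $u=0$.

At $\theta=0$, the worst perturbation is $-y\varepsilon\,\mathrm{sgn}\,b$. It is independent of the phase, so by (4) it produces the same margin for every $\theta$. No $\theta$ can therefore have a larger robust margin.

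Finally, oddness gives $y\Phi(z-yW(a\odot s))=\Phi(yz-W(a\odot s))$. The gradient of $g$ is an even function of the phase, so $s$ is unchanged when $z$ is replaced by $yz$. The triples $(yz,b,a)$ and $(z,b,a)$ have the same law, which proves (3). ∎

### A.2 Proof of Theorem 4.1

**Part (a).** Let $s^0=\mathrm{sgn}\,b$ and $L_j=\sup|\partial_jg|$. By (4), replacing $s$ with $s^0$ in (3) gives zero. Changing the sign of coordinate $j$ changes $g$ by at most $2|a_j|L_j$.

The event $s_j\ne s_j^0$ requires $b_j$ to lie between $0$ and $-\partial_jg$. Since $b$ is independent of $z$, this has probability at most $\kappa_iL_j/2$. The steps are independent of the event, so

$$\langle\theta,V_i\rangle\le\sum_j2\alpha_iL_j\cdot\frac{\kappa_iL_j}2\le\kappa_i\alpha_i\|\theta\|^2 .$$

Substitute this into (2), use $m_i\kappa_i\le\chi G_i$, and apply Grönwall's inequality.

Now suppose that the start is a stored perturbation, and that the grain is redrawn independently of it and of $b$. Let each pixel take a projected step of size $\alpha_i$. The displacement obtained with the signs $s^0$ is still independent of $z$, and changing a sign moves a pixel by at most $2\alpha_i$. The same bound follows.

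**Part (b).** Take $q=N=1$, $y=1$ and

$$\varphi(x)=\frac{\Lambda(\langle w,x\rangle)}{\|w\|},\qquad w_1>0,\qquad w_2=\dots=w_k=\frac\pi{(k-1)\alpha}.$$

Here $\Lambda$ is a smoothed triangle wave. It is odd, satisfies $\Lambda(z+\pi)=-\Lambda(z)$ and $|\Lambda'|\le1$, and can be chosen with $\mathbb E\Lambda'(z)^2$ arbitrarily close to $1$. The scaling in Assumption 3.1 holds.

Let $b$ have independent coordinates. Take $b_1$ centered Gaussian with peak density $\kappa/2$. For $l\ge2$, give $b_l$ the symmetric triangular density on $[M,M+4/\kappa]$, where $M\ge1$. Its peak is also $\kappa/2$.

For $|\theta|<M$ we have $s_l=1$ for all $l\ge2$. Put $\Delta=\sum_{l\ge2}a_lw_l$. Equations (3) and (4) give

$$V(\theta)=-\frac1{2\|w\|}\mathbb E\Big[s_1\big(\Lambda(z-\Delta+a_1w_1)-\Lambda(z-\Delta-a_1w_1)\big)\Big].$$

Thus $V(0)=0$, and by (5),

$$\frac{V'(0)}\kappa=-\frac{w_1}{2\|w\|^2}\mathbb E\Big[\Lambda'(z)\big(\Lambda(z-\Delta+a_1w_1)-\Lambda(z-\Delta-a_1w_1)\big)\Big].$$

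This ratio does not depend on $\kappa$ or $M$. As $k\to\infty$, we have $\Delta\to\pi$ in probability and $\|w\|\to w_1$. If we then let $w_1\to0$, the ratio tends to $\alpha\,\mathbb E\Lambda'(z)^2$. Fix $\Lambda$, $w_1$ and $k$ so that it is as close to $\alpha$ as desired.

Choose $\kappa$ so large that $\kappa/\chi$ exceeds both $G$ and the value of $\|b\|$ at $M=1$. Increase $M$ until $\|b\|=\kappa/\chi$. Choose the offset $F(x_1)$ so that $m=G/\|b\|\in(0,1)$ at $\theta=0$. Then $m\kappa=\chi G$, and

$$\dot\theta=\big(\chi G\,V'(0)/\kappa-\lambda\big)\theta+o(\theta).$$

The coefficient is positive and as close to $\chi G\alpha-\lambda$ as desired. ∎

### A.3 Proof of Theorem 4.2

**Step 1: the exact flow.** Expanding the sine in (3) gives

$$\mathbb E\sin(\xi x-\xi as)=-S_\mu(\xi)\,\mathbb E[s\cos\xi x].$$

Set $\sigma_\nu=-S_\mu(\xi_\nu)/\xi_\nu$ and $\Sigma=\mathrm{diag}(\sigma_\nu)$. Let $P_i=\mathbb E[\Psi_i(g')\varphi']$, where $\Psi_i$ is defined from $b_i$. Since $\mathbb E\varphi'=0$, we have $V_i=\Sigma P_i$. Hence

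$$\dot\theta=-\lambda\theta+\Sigma P,\qquad P=\frac1n\sum_im_iP_i. \tag{7}$$

Write $\bar m=\frac1n\sum_im_i$ and $\varpi=\min(\|\theta\|,1)$. By (5) and monotonicity,

$$\|P_i\|\le C\varpi,\qquad\langle\theta,P_i\rangle=\mathbb E[g'\Psi_i(g')]\ge0 .$$

The functions $\varphi_\nu'$ are orthogonal, so $\mathbb Eg'^2\ge c\|\theta\|^2$. Also $|g'|\le\|\theta\|$. Under the density hypothesis of part (b), inequality (6) therefore gives

$$\langle\theta,P_i\rangle\ge\frac{c\,\mathbb Eg'^2}{\max(1,\|\theta\|)}\ge c\|\theta\|\varpi. \tag{8}$$

We also have $m_i\ge(1+e^{B+C\|\theta\|})^{-1}$.

**Step 2: part (a).** Here all $\sigma_\nu\le0$. Let $\theta^\circ$ be the part of $\theta$ on the coordinates with $\sigma_\nu=0$. It decays as $e^{-\lambda t}$. The quantity $E=\sum_{\sigma_\nu<0}\theta_\nu^2/|\sigma_\nu|$ satisfies

$$\dot E=-2\lambda E-2\langle\theta-\theta^\circ,P\rangle\le-2\lambda E+C\|\theta^\circ\|.$$

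Thus $E\to0$, which proves (a).

**Step 3: an invariant cone.** From now on we assume the hypotheses of (b), and $\lambda\le1$. Define the possibly indefinite form $Q(\theta)=\sum_\nu\theta_\nu^2/\sigma_\nu$. By (7),

$$\dot Q=-2\lambda Q+2\langle\theta,P\rangle .$$

Where $Q>0$, put $Y=\sqrt Q\le C\|\theta\|$. By (8), there are $c_0,C_0>0$ such that

$$\dot Y\ge-\lambda Y+c_0\bar m\varpi,\qquad\frac d{dt}\|\theta\|\le-\lambda\|\theta\|+C_0\bar m\varpi. \tag{9}$$

The second inequality holds everywhere. Let $\sigma_+=\max_\nu\sigma_\nu>0$ and $c_1=\min\{c_0/C_0,\,1/(2\sqrt{\sigma_+})\}$. Then (9) gives

$$\frac d{dt}\big(Y-c_1\|\theta\|\big)\ge-\lambda\big(Y-c_1\|\theta\|\big).$$

Since $\dot Y\ge-\lambda Y$, the quantity $Y$ cannot reach zero. Hence the cone $\mathcal C=\{Q>0,\ Y\ge c_1\|\theta\|\}$ is forward invariant.

**Step 4: entering the cone.** By (9), $\|\theta(t)\|\le\iota e^{C_0t}$. Robust margins are Lipschitz in $\theta$, so this proves statement 1.

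While $\|\theta\|\le1$, equation (5) gives

$$\dot\theta=-\lambda\theta+h(t)A\theta+O(\|\theta\|^2),\qquad A=\mathrm{diag}\big(\sigma_\nu\,\mathbb E\varphi_\nu'^2\big).$$

Here $h(t)=\frac2n\sum_im_i\rho_{i1}(0)$ lies in a fixed interval $[h_0,h_1]\subset(0,\infty)$.

As $\tau\to\infty$, the coordinates of $e^{A\tau}v$ with $\sigma_\nu<0$ vanish, and at least one other coordinate grows. So there is $\tau_0$, depending on $v$, such that

$$Q(e^{A\tau}v)\ge\frac{\|e^{A\tau}v\|^2}{2\sigma_+}\qquad\text{for all }\tau\ge\tau_0 .$$

Put $T_0=\tau_0/h_0$. For small $\iota$ we have $\|\theta\|<\sqrt\iota$ on $[0,T_0]$. Variation of constants gives

$$\theta(T_0)=\iota\,e^{-\lambda T_0}e^{A\tau}v+O_v(\iota^2),\qquad\tau=\int_0^{T_0}h\in[\tau_0,h_1T_0].$$

The first term has norm at least $c_v\iota$, and $c_1^2\le1/(4\sigma_+)$. Hence, for small $\iota$, we have $\theta(T_0)\in\mathcal C$ and $Y(T_0)\ge c_v\iota$.

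**Step 5: large $\theta$ destroys robustness.** Let $\|\theta\|\ge1$. By Step 1, under FGSM with step $\alpha'$ the branch adds the margin

$$-\sum_\nu\frac{\sin(\alpha'\xi_\nu)}{\xi_\nu}\theta_\nu P_{i\nu}\le-\alpha'\langle\theta,P_i\rangle+C\alpha'^3\|\theta\|.$$

By (8), this is at most $-c\alpha'\|\theta\|$ for a small fixed $\alpha'\le\varepsilon$. The backbone adds at most $B$. So there is a constant $R$ such that $Y\ge R$ implies both $\|\theta\|\ge1$ and misclassification of every instance under this attack.

**Step 6: growth.** On $\mathcal C\cap\{Y\le R\}$ we have $\|\theta\|\le R/c_1$. On this set $\bar m\ge c$ and $\varpi\ge cY$, so (9) gives $\dot Y\ge(c_2-\lambda)Y$ for a constant $c_2>0$.

Take $\lambda_0=\min(1,c_2/2)$. After $T_0$, the quantity $Y$ grows at exponential rate at least $c_2/2$ until it reaches $R$. Call that time $T_c$. Afterwards $Y$ cannot fall below $R$, which proves statement 2. If $\|\theta(t)\|\ge r\ge\sqrt\iota$, then $t\ge T_0$ and $Y(t)\ge c_1r$, which proves statement 3.

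**Step 7: the training attack fails.** Put $L_i=\langle\theta,V_i\rangle$. Since $m_i\le e^{B-L_i}$, we have $m_iL_i\le e^B$. Therefore

$$\frac d{dt}\|\theta\|^2\le-2\lambda\|\theta\|^2+2e^B,\qquad\|\theta(t)\|^2\le1+e^B\min(2t,1/\lambda).$$

After $T_c$ we have $\varpi=1$. Integrating (9) gives, for large $T$,

$$c_0\int_{T_c}^T\bar m\le Y(T)+\lambda\int_{T_c}^TY\le C\big(\sqrt T+\sqrt\lambda\,T\big).$$

A misclassified training example has $m_i\ge1/2$, so $\mathrm{err}\le2\bar m$. Statement 4 follows. ∎

### A.4 Proof of Lemma 4.1

The uniform law on $[0,A]$ has $S(\xi)=(1-\cos A\xi)/(A\xi)\ge0$. Every nonincreasing density is a mixture of such laws.

FGSM has $S(\xi)=\sin\alpha\xi$, and FGSM-RS has

$$S(\xi)=\frac{1-\cos\alpha\xi}{2\varepsilon\xi}+\Big(1-\frac\alpha{2\varepsilon}\Big)\sin\alpha\xi .$$

Both are negative when $\alpha\xi$ is slightly below $2\pi$.

The last claim is a form of the classical extremal bound for positive definite functions of bounded support [21], and we give a direct proof. Fix $A'>A$. The series $\sum_{\nu\ge1}\sin(2\pi\nu a/A')/(\pi\nu)$ has uniformly bounded partial sums. It equals $1/2-a/A'$ on $(0,A')$ and vanishes at $a=0$. Integrating against an alias-free $\mu$ gives $0\le1/2-\mathbb Ea/A'$. Now let $A'\downarrow A$. ∎

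### A.5 Proof of Theorem 4.3

Write $\bar a_\mu$ for the mean of $\mu$, and let $a_*\in(0,\varepsilon]$ be its essential supremum over the draw. Call $\mu$ *strong* if $\bar a_\mu\ge3a_*/4$.

**Construction.** Take $y=1$ and $\varphi(x)=\sin\langle w,x\rangle/\|w\|$, with $w_l=\pi/((k-1)a_*)$ for $l\ge2$.

Since $S_\mu(w_1)\ge w_1\bar a_\mu-(2\varepsilon w_1)^3/6$, we can fix $w_1\in(0,\pi/\varepsilon)$ such that $S_\mu(w_1)\ge w_1a_*/2$ for all strong $\mu$.

The sum $\Delta=\sum_{l\ge2}a_lw_l$ has mean $\pi\bar a_\mu/a_*$ and standard deviation at most $2\pi\varepsilon/(a_*\sqrt{k-1})$. Fix $k$ so that the latter is at most $1/5$. Then $\mathbb E\cos\Delta\le-1/2$ for almost every strong $\mu$.

Let $b$ have independent coordinates. Take $b_1$ standard Gaussian, and for $l\ge2$ give $b_l$ the symmetric triangular density on $[M,M+1]$. Put $\beta=\mathbb E\|b(\omega)\|_1$ and $F(x)=1+\varepsilon\beta$. The robust margin at $\theta=0$ is then $1$.

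**Large $|\theta|$ is not robust.** Move the pixels $l\ge2$ by $-\varepsilon$, and let $z'$ be the resulting phase. Then move pixel 1 by $-\varepsilon\,\mathrm{sgn}(\theta\cos z')$. The margin is at most

$$1+2\varepsilon\,\mathbb E|b_1|-\frac{2\sin(\varepsilon w_1)}{\pi\|w\|}|\theta|.$$

This is negative for $|\theta|\ge R$, with $R$ independent of $M$. We take $M>R$.

**The flow reaches $R$.** For $|\theta|\le R$ we have $s_l=1$ for $l\ge2$, and $s_1$ is even in $z$. Expanding (3) gives

$$V_\mu(\theta)=C_\mu\,\psi(\theta),\qquad C_\mu=-S_\mu(w_1)\,\mathbb E\cos\Delta,$$

where

$$\psi(\theta)=\frac1{\|w\|}\mathbb E\Big[\Psi\Big(\frac{\theta w_1\cos z}{\|w\|}\Big)\cos z\Big].$$

By (6), $\theta\psi(\theta)\ge c\theta^2$ on $[-R,R]$. We always have $|C_\mu|\le1$, and $C_\mu\ge w_1a_*/4$ for strong $\mu$.

The training margin under $\mu$ differs from $1+(\varepsilon-\bar a_\mu)\beta$ by at most $2\varepsilon\mathbb E|b_1|+R/\|w\|$. This error is independent of $M$. Since $\bar a_\mu\le\varepsilon$, the weight $m_\mu$ satisfies

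$$c\,e^{-(\varepsilon-\bar a_\mu)\beta}\le m_\mu\le C\,e^{-(\varepsilon-\bar a_\mu)\beta},$$

with constants independent of $M$.

The event $\bar a_\mu\ge7a_*/8$ has some probability $p_*>0$. Only laws that are not strong can contribute negatively, so

$$\mathbb E_\mu[m_\mu C_\mu]\ge e^{-\varepsilon\beta}\Big(c\,p_*\,e^{7a_*\beta/8}-C\,e^{3a_*\beta/4}\Big).$$

Fix $M$ so large that the right side is positive. Then there is $c_3>0$ such that $\theta\dot\theta\ge(c_3-\lambda)\theta^2$ on $[-R,R]$. Take $\lambda_0=c_3/2$. Every nonzero solution reaches $\{|\theta|\ge R\}$ and stays there. ∎

This problem satisfies the hypotheses of Theorem 4.4(b) with $J=\{1\}$, because $\sin(\varepsilon w_1)\ne0$.

### A.6 Proof of Theorem 4.4

Fix an instance and write its stored signs as $c_j=-ys_j$. A probe at $X$ sets $s_j=\mathrm{sgn}(b_j+\partial_jg(X))$.

Call pixel $j$ *weak* if $|b_j|\le\|\theta\|$. Since $|\partial_jg|\le\|\theta\|$, every other pixel has $s_j=\mathrm{sgn}\,b_j$ under any stationary law. At $\theta=0$ this holds for almost all pixels, and erased pixels have mean offset zero. The margin therefore drops by $(1-p)\varepsilon\,\mathbb E\|b(\omega)\|_1$, as claimed.

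**One weak pixel.** Fix a patch $(x,b)$ and a coordinate $j$. Generate the other coordinates of $\delta$ as in the algorithm, using $s_l=\mathrm{sgn}\,b_l$. Let $\bar\varphi_j(u)$ be the resulting average of $\varphi(x+\delta)$ when $\delta_j=u$. Let $X_j$ be the random point obtained when $\delta_j$ is uniform on $[-\varepsilon,\varepsilon]$. Define

$$D_j=\bar\varphi_j(\varepsilon)-\bar\varphi_j(-\varepsilon),\qquad e_j=\mathbb E_{X_j}\mathrm{sgn}\big(b_j+\partial_jg(X_j)\big)-\mathrm{sgn}\,b_j .$$

Neither $D_j$ nor the law of $X_j$ depends on $b_j$. Also, $e_j=0$ unless $j$ is weak. The fundamental theorem of calculus gives

$$\mathbb E_{X_j}\partial_jg(X_j)=\frac{\langle\theta,D_j\rangle}{2\varepsilon}. \tag{10}$$

Suppose that $j$ is the only weak pixel. Each refresh of $s_j$ is then an independent draw, so its stationary mean is $\mathrm{sgn}\,b_j+e_j$. With probability $1-p$ the pixel is not erased, and in that case it contributes

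$$y\,\bar\varphi_j(-y\varepsilon s_j)=\frac y2\big(\bar\varphi_j(\varepsilon)+\bar\varphi_j(-\varepsilon)\big)-\frac{s_j}2D_j .$$

**Averaging over patches.** Using the signs $\mathrm{sgn}\,b$ everywhere would give $V_i=0$, by (4). The conditional densities are bounded, so patches with two or more weak pixels have probability $O(\|\theta\|^2)$. Consequently,

$$V_i=-\frac{1-p}2\sum_j\mathbb E[e_jD_j]+O(\|\theta\|^2).$$

Integrate first over $b_j$, using (5) and (10). This gives $V_i=-H_i\theta+O(\|\theta\|^2)$ with

$$H_i=\frac{1-p}{2\varepsilon}\sum_j\mathbb E\big[\rho_{ij}(0)\,D_jD_j^\top\big]\succeq0 .$$

**Part (a).** Since $m_i\le1$, we obtain $\frac d{dt}\|\theta\|\le-\lambda\|\theta\|+C\|\theta\|^2$. The norm therefore decays exponentially from the ball of radius $\lambda/(2C)$.

**Part (b).** Fix the signs of $b_l$ for $l\ne j$, and expand $g$ in a Fourier series in the phase. On a mode of input frequency $\xi$, averaging over pixel $l$ multiplies the coefficient by

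$$(1-p)e^{\pm\mathrm i\varepsilon\xi_l}+p\,\frac{\sin\varepsilon\xi_l}{\varepsilon\xi_l}.$$

This factor has modulus at least $1-2p$. Let $u_j$ be the $j$th coordinate vector. Parseval's identity gives

$$\mathbb E\langle\theta,D_j\rangle^2\ge(1-2p)^{2(k-1)}\,\mathbb E\big(g(x+\varepsilon u_j)-g(x-\varepsilon u_j)\big)^2 .$$

By hypothesis, the sum of the right sides over $j\in J$ is a positive definite form in $\theta$. Hence $H_i\succeq cI$ for all instances and times, and

$$\frac d{dt}\|\theta\|\le\bar m\big(-c\|\theta\|+C\|\theta\|^2\big)\qquad\text{for every }\lambda\ge0 .$$

On the ball of radius $c/(2C)$, the weight $\bar m$ is bounded below, so the decay is exponential. ∎
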